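\documentclass[12pt, reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Y}{\mathbb{Y}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Cr}{\mathcal{C}}
\newcommand{\CPR}{\mathscr{R}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\diam}{diam}

\title[Minimally Imprecise Conformal Credal Sets]{Conformal Prediction Regions are Highest Density Regions of a Minimally Imprecise Credal Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Caprio, Sale and H\"ullermeier showed that, under consonance, Conformal Prediction Regions are the Imprecise Highest Density Regions of the credal set induced by the conformal transducer. That credal set is the largest one with this property, and on continuous spaces it typically has total variation diameter one at every sample size. We drop consonance and prove the identity, for all nonempty regions, for an explicit credal set of the smallest possible total variation radius. This radius is exactly the largest gap between the coverage--size profile of the regions and its concave majorant. For a suitable nonconformity measure, the new credal set converges to the data generating distribution whenever the latter has a density. As a consequence, consonance and minimality are incompatible, which answers a question of the same authors.
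\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Conformal prediction (CP) turns exchangeable observations into a nested family of \emph{conformal prediction regions} (CPRs), which cover the next observation with prescribed probabilities \citep{vovk}. The regions are the level sets of a function $\pi$, the conformal transducer. When $\sup\pi=1$, a condition known as \emph{consonance}, \citet{cella} read $\pi$ as the contour of an upper probability, and so attach to it a credal set $\M$, that is, a closed and convex set of probabilities.

\citet[Proposition 5]{csh} proved that the CPRs are the \emph{Imprecise Highest Density Regions} (IHDRs) of $\M$: they are the smallest sets to which all elements of $\M$ give the required probability. \citet{caprio} extended the identity to a relaxation of $\M$, and \citet{chau} extended it to split CP with a normalized transducer. These credal sets are very large. Indeed, $\M$ contains every distribution concentrated on $\{\pi=1\}$, and it need not shrink as data accumulate \citep[Section 3.5]{chau}. \citet[Section 5.2]{csh} leave open whether consonance stands in the way of a credal set of minimal size.

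In this work we determine how much imprecision the identity requires. Call a credal set \emph{equivalent} to $\pi$ if every nonempty CPR is one of its IHDRs, at the same level. Our main result, Theorem \ref{thm:main}, holds for every transducer, consonant or not, and every sample. It states that
\[
\min\{\text{total variation radius of }\Cr:\ \Cr\text{ equivalent to }\pi\}=\sup_v\,[G(v)-F(v)],
\]
where $F(v)$ is the nominal coverage that CP reaches with a region of size at most $v$, and $G$ is a concave majorant defined in Section \ref{sec:main}. The minimum is attained by an explicit set $\M^\star\subseteq\M$. The identity holds for all credal sets between $\M^\star$ and $\M$, so that the result of \citet{csh} is the case of the largest one.

The gain is large. We exhibit a transductive nonconformity measure on $\mathbb R^d$ for which $\M^\star$ converges in total variation to the true distribution, whatever its density (Theorem \ref{thm:universal}). For the distance to the mean and spherical Gaussian data, the minimal radius has exact order $n^{-3/5}$ if $d=1$, and $(\log n/n)^{2/3}$ if $d\ge2$ (Theorem \ref{thm:rates}). In both settings, the diameter of any consonant equivalent credal set tends to one.

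Section \ref{sec:prelim} fixes the notation. Section \ref{sec:core} studies $\M$ and its truncations, and Section \ref{sec:ihdr} characterizes the equivalent credal sets. Section \ref{sec:main} contains the main theorem and its consequences. Section \ref{sec:concl} lists some questions that remain.

\section{Preliminaries}\label{sec:prelim}

Throughout, $(\Y,\Sigma)$ is a measurable space whose singletons are measurable, and all sets and functions are taken to be measurable. The \emph{size} of a set is given by a nonzero $\sigma$-finite measure $\lambda$. We assume that $\lambda$ is either nonatomic (e.g.\ Lebesgue measure) or the counting measure on a finite or countable $\Y$.

\subsection{Conformal Prediction}
We follow \citet{vovk}. A \emph{nonconformity measure} is a function $\Psi:\Y^n\times\Y\to\mathbb R$ that is symmetric in its first $n$ arguments. Given data $\mathbf{y}^n=(y_1,\dots,y_n)$ and a candidate $y_{n+1}=y$, put $T_i=\Psi((y_j)_{j\le n+1,\,j\ne i},y_i)$. The \emph{conformal transducer} and the CPR at level $\alpha\in[0,1]$ are
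\[
\pi(y)=\frac{\#\{i\le n+1: T_i\ge T_{n+1}\}}{n+1},\qquad \CPR_\alpha=\{y:\pi(y)>\alpha\}.
\]
If $Y_1,\dots,Y_{n+1}$ are exchangeable, then the region computed from $Y_1,\dots,Y_n$ satisfies
\begin{equation}\label{eq:coverage}
\Pr[Y_{n+1}\in\CPR_\alpha]\ge1-\alpha .
\end{equation}

Let $a_1>\dots>a_m>0$ be the values taken by $\pi$, and let $a_{m+1}=0$. For $1\le k\le m$ put
\[
R_k=\{\pi\ge a_k\},\qquad V_k=\lambda(R_k),\qquad p_k=1-a_{k+1},
\]
and put $R_0=\emptyset$, $V_0=p_0=0$. The sets $R_k$ increase strictly to $R_m=\Y$, and $\CPR_\alpha=R_k$ for $\alpha\in[a_{k+1},a_k)$. Consonance means that $a_1=1$. We do not assume it.

\subsection{Imprecise Probabilities}
A \emph{credal set} $\Cr$ is a nonempty convex set of countably additive probabilities on $\Y$, closed for setwise convergence. It is \emph{finitely generated} if it is the convex hull of finitely many probabilities. Its lower and upper probabilities are $\underline P_{\Cr}(A)=\inf_{P\in\Cr}P(A)$ and $\overline P_{\Cr}(A)=\sup_{P\in\Cr}P(A)$. We call $\Cr$ \emph{consonant} if $\overline P_{\Cr}(A)=\sup_{y\in A}\overline P_{\Cr}(\{y\})$ for all nonempty $A$.

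Write $\TV(P,Q)=\sup_A|P(A)-Q(A)|$. This distance bounds $|\int\varphi\,dP-\int\varphi\,dQ|$ whenever $\varphi$ takes values in an interval of length one. We measure imprecision by
\[
\rad(\Cr)=\inf_Q\sup_{P\in\Cr}\TV(P,Q),\qquad
\diam(\Cr)=\sup_A\,[\overline P_{\Cr}(A)-\underline P_{\Cr}(A)],
\]
where $Q$ ranges over all probabilities on $\Y$. The second quantity is the total variation diameter, used by \citet{chau} to quantify conformal uncertainty. We have $\rad(\Cr)\le\diam(\Cr)\le2\rad(\Cr)$.

\section{Relationship between Credal Sets and CP}\label{sec:core}

Consider the credal set and the set function
\[
\M=\{P: P(R_k)\ge p_k\text{ for all }k\},\qquad \underline\Pi(A)=\max\{p_k:R_k\subseteq A\}.
\]
The set $\M$ is nonempty, since it contains the Dirac measure $\delta_z$ for every $z\in R_1$. Under consonance $\underline\Pi(A)=1-\sup_{A^c}\pi$, and so $\M$ is the credal set $\{P:P(A)\le\sup_A\pi\text{ for all }A\}$ of \citet{cella} and \citet{csh}. Its description through level sets is due to \citet{couso}. A different, non-consonant model is obtained by \citet{williams}, who assigns masses to the sets on which the conformal rank is constant.

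Our credal set will be of the form
\[
\M(Q,r)=\{P\in\M:\TV(P,Q)\le r\}.
\]
The next lemma shows that its lower probability has a closed form.

\begin{lemma}[Lower Probability of a Truncation]\label{lem:trunc}
For $Q\in\M$ and $r\ge0$, the lower probability of $\M(Q,r)$ is $A\mapsto\max\{\underline\Pi(A),\,Q(A)-r\}$.
\end{lemma}

\begin{proof}
Fix $A$ and call the maximum $c$. All elements of $\M(Q,r)$, including $Q$, give $A$ probability at least $c$. So we may assume $c<Q(A)$, and we must show that $c$ is attained. Let $k$ be the largest index with $R_k\subseteq A$. Since $p_k\le c<1$, we have $k<m$, and there is a point $z\in R_{k+1}\setminus A$.

We move mass from the outermost part of $A$ to $z$. Multiplying $Q|_A$ by a suitable factor in $[0,1]$ on each $R_i\setminus R_{i-1}$, we obtain a measure $\mu\le Q|_A$ with $\mu(R_i)=\min\{Q(A\cap R_i),c\}$ for all $i$. Put
\[
P=Q|_{A^c}+\mu+(Q(A)-c)\,\delta_z .
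\]
Then $P$ is a probability, $P(A)=c$, and $\TV(P,Q)\le Q(A)-c\le r$. For $i\le k$ we have $P(R_i)\ge\min\{Q(R_i),c\}\ge p_i$. For $i>k$ we have $z\in R_i$, whence $P(R_i^c)\le Q(R_i^c)\le1-p_i$. Thus $P\in\M(Q,r)$.
\end{proof}

\section{Imprecise Highest Density Regions}\label{sec:ihdr}

The notion of IHDR goes back to \citet{coolen}.

\begin{definition}[IHDR and Equivalence]\label{def:ihdr}
A set $A$ is a $(1-\alpha)$-\emph{IHDR} of a credal set $\Cr$ if $\underline P_{\Cr}(A)\ge1-\alpha$ and no set of smaller size satisfies this inequality. We say that $\Cr$ is \emph{equivalent} to $\pi$ if $\CPR_\alpha$ is a $(1-\alpha)$-IHDR of $\Cr$ for every $\alpha\in[0,a_1)$.
\end{definition}

Nothing is lost by taking $\alpha<a_1$. At the other levels $\CPR_\alpha$ is empty, and the empty set is an IHDR of no credal set if $\alpha<1$, and of every credal set if $\alpha=1$. Let us also note that \citet[Definition 4]{csh} ask for $\underline P_{\Cr}(A)=1-\alpha$. For $\M$ this is possible only if $1-\alpha$ is one of the $p_k$, which is why we allow an inequality, as \citet{chau} do. Our credal set will achieve equality at all those levels.

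Define the \emph{coverage--size profile} of $\pi$ by
\[
F(v)=1-\min\{\alpha\in[0,1]:\lambda(\CPR_\alpha)\le v\},\qquad 0\le v<\infty .
\]
Explicitly, $F(v)=1-a_{k+1}$, where $k\ge0$ is the largest index with $V_k\le v$.

\begin{lemma}[Characterization of the Equivalent Credal Sets]\label{lem:char}
A credal set $\Cr$ is equivalent to $\pi$ if and only if $\Cr\subseteq\M$ and $\underline P_{\Cr}(A)\le F(\lambda(A))$ for all $A$ of finite size.
\end{lemma}

\begin{proof}
The inequalities $\underline P_{\Cr}(\CPR_\alpha)\ge1-\alpha$, for $\alpha<a_1$, say exactly that $\Cr\subseteq\M$. Minimality of the sizes says that $\underline P_{\Cr}(A)<1-\alpha$ whenever $\lambda(A)<\lambda(\CPR_\alpha)$. For $A$ of finite size, the last condition holds exactly when $\alpha<1-F(\lambda(A))$. Hence minimality amounts to $\underline P_{\Cr}(A)\le F(\lambda(A))$.
\end{proof}

\section{Building the Smallest Equivalent Credal Set}\label{sec:main}

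We now come to our main result. Let $\ell$ be the largest index with $V_\ell<\infty$. On $[0,V_\ell]$, let $G$ be the least concave function such that $G(V_k)\ge p_k$ for $0\le k\le\ell$. It is piecewise linear, with positive slopes and with vertices among the points $(V_k,p_k)$, and $G(V_\ell)=p_\ell$. For $v>V_\ell$ put $G(v)=1$. The \emph{concavity gap} of $\pi$ is
\[
\rho=\sup_{v\in\mathcal V}\,[G(v)-F(v)],\qquad \mathcal V=\{\lambda(A):\lambda(A)<\infty\}.
\]
Taking $v>V_\ell$ if $\ell<m$, and $v=V_m$ if $\ell=m$, we see that $\rho\ge a_{\ell+1}\ge0$.

Next we define a probability $P^\star$. Let $j$ be the largest index with $V_j=0$. For $1\le k\le j$, put an atom of mass $p_k-p_{k-1}$ at a point of $R_k\setminus R_{k-1}$. These atoms have total mass $p_j=G(0)$. The rest of $P^\star$ has a $\lambda$-density $g$, defined as follows.
\begin{itemize}
\item If $k\le\ell$ and $V_{k-1}<V_k$, then on $R_k\setminus R_{k-1}$ we let $g$ be the slope of $G$ on $[V_{k-1},V_k]$.
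\item If $\ell<m$, we let $g=(1-p_\ell)/\lambda(E)$ on a set $E\subseteq R_{\ell+1}\setminus R_\ell$ of finite positive size, so large that this value exceeds none of the slopes above.
\end{itemize}
Elsewhere $g=0$. Then $P^\star(R_k)$ equals $p_k$ for $k\le j$, equals $G(V_k)$ for $j\le k\le\ell$, and equals $1$ for $k>\ell$. In particular, $P^\star\in\M$. The decreasing rearrangement of $g$ is $G'$ on $(0,V_\ell)$, and therefore
\begin{equation}\label{eq:rearr}
P^\star(A)\le G(\lambda(A))\qquad\text{whenever }\lambda(A)<\infty .
\end{equation}

The idea behind $P^\star$ is classical. It is the estimator of \citet{grenander} on the scale of sizes, in the spirit of \citet{polonik}. For a consonant transducer on a finite space, it is also known to maximize entropy over $\M$; see \citet[Section 3.3]{chau} and the references there. We use it as the center of the credal set
\[
\M^\star=\M(P^\star,\rho).
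\]

\begin{theorem}[Smallest Credal Set whose IHDRs are the CPRs]\label{thm:main}
The following hold for every conformal transducer $\pi$.
\begin{enumerate}
\item[(i)] Every credal set $\Cr$ with $\M^\star\subseteq\Cr\subseteq\M$ is equivalent to $\pi$, and satisfies $\underline P_{\Cr}(R_k)=p_k$ for all $k$.
\item[(ii)] If $\lambda$ is nonatomic, $\alpha<a_1$ and $\lambda(\CPR_\alpha)<\infty$, then $\CPR_\alpha$ is the only $(1-\alpha)$-IHDR of such a $\Cr$, up to null sets. For the counting measure, every finite $R_k$ is the only $p_k$-IHDR of $\M(P^\star,r)$, for every $r>\rho$.
\item[(iii)] Every credal set equivalent to $\pi$ has radius at least $\rho$. Hence
\[
\min\{\rad(\Cr):\Cr\text{ equivalent to }\pi\}=\rad(\M^\star)=\rho .
\]
\item[(iv)] If $\lambda$ is nonatomic, then every equivalent $\Cr$ and every finitely generated credal set $\mathcal Q$ satisfy $\sup_{P\in\Cr}\inf_{Q\in\mathcal Q}\TV(P,Q)\ge\rho$.
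\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Lemma \ref{lem:trunc},
\begin{equation}\label{eq:sandwich}
\underline\Pi(A)\le\underline P_{\Cr}(A)\le\max\{\underline\Pi(A),\,P^\star(A)-\rho\}.
\end{equation}
Let $v=\lambda(A)<\infty$. If $R_k\subseteq A$ then $V_k\le v$, so $\underline\Pi(A)\le F(v)$. By \eqref{eq:rearr}, also $P^\star(A)-\rho\le G(v)-\rho\le F(v)$. Equivalence now follows from Lemma \ref{lem:char}.

Since $\underline\Pi(R_k)=p_k$, it remains to check that $P^\star(R_k)-\rho\le p_k$. This is clear for $k\le j$. For $k>\ell$ it follows from $\rho\ge a_{\ell+1}$. Let $j<k\le\ell$. For the counting measure, $G(V_k)-\rho\le F(V_k)=p_k$. For nonatomic $\lambda$, letting $v\uparrow V_k$ in the definition of $\rho$ gives the stronger bound
\begin{equation}\label{eq:left}
G(V_k)-\rho\le1-a_k<p_k .
\end{equation}

(ii) Let $\lambda$ be nonatomic, let $\alpha\in[a_{k+1},a_k)$, and let $A$ be a $(1-\alpha)$-IHDR, so that $\lambda(A)=V_k$. There is nothing to prove if $V_k=0$. Otherwise \eqref{eq:rearr} and \eqref{eq:left} give $P^\star(A)-\rho<1-\alpha$. Then \eqref{eq:sandwich} forces $\underline\Pi(A)\ge1-\alpha>p_{k-1}$. Hence $R_k\subseteq A$, and $A\setminus R_k$ is null. For the counting measure, a $p_k$-IHDR $A$ of $\M(P^\star,r)$ has $P^\star(A)-r<G(V_k)-\rho\le p_k$. Lemma \ref{lem:trunc} gives $\underline\Pi(A)\ge p_k$, so $R_k\subseteq A$, and the two sets have the same finite cardinality.

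(iii) and (iv). Let $\Cr$ be equivalent to $\pi$, and let $\mathcal Q$ be the convex hull of probabilities $Q_1,\dots,Q_J$, where $J=1$ for the counting measure. As $\rad(\M^\star)\le\rho$ by construction, it is enough to show that for each $v\in\mathcal V$,
\begin{equation}\label{eq:goal}
\sup_{P\in\Cr}\inf_{Q\in\mathcal Q}\TV(P,Q)\ge G(v)-F(v).
\end{equation}

Suppose first that $v>V_\ell$, so that the right side is $a_{\ell+1}$. Given $\varepsilon>0$, $\sigma$-finiteness provides a set $A$ of finite size with $Q(A)\ge1-\varepsilon$ for all $Q\in\mathcal Q$. By Lemma \ref{lem:char}, $\underline P_{\Cr}(A)\le1-a_{\ell+1}$, and \eqref{eq:goal} follows.

Now let $v\le V_\ell$. There are $i\le k\le\ell$ and $t\in[0,1]$ such that
\[
v=(1-t)V_i+tV_k,\qquad G(v)=(1-t)p_i+tp_k .
\]
Put $D=R_k\setminus R_i$. We claim that there is a set $B\subseteq D$ with
\begin{equation}\label{eq:split}
\lambda(B)=t\lambda(D)\qquad\text{and}\qquad Q(B)\ge tQ(D)\quad\text{for all }Q\in\mathcal Q .
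\end{equation}
For the counting measure, $t\lambda(D)=v-V_i$ is an integer, and we take the $v-V_i$ points of $D$ with the largest $Q_1$-mass. In the nonatomic case we use Lyapunov's theorem: a finite vector of finite nonatomic measures has convex range \citep[Theorem 5.5]{rudin}. Apply it on $D$ to $\lambda$ and to the absolutely continuous parts of $Q_1,\dots,Q_J$. It gives a subset of $D$ carrying the fraction $t$ of each of these measures. Adding a $\lambda$-null subset of $D$ that carries the singular parts of all the $Q_1|_D,\dots,Q_J|_D$, we get \eqref{eq:split}.

The set $A=R_i\cup B$ has size $v$. The function $\varphi=t\mathbf 1_D-\mathbf 1_B$ takes values in $[t-1,t]$, and $\int\varphi\,dQ\le0$ for all $Q\in\mathcal Q$. On the other hand, every $P\in\Cr\subseteq\M$ satisfies
\[
\int\varphi\,dP=(1-t)P(R_i)+tP(R_k)-P(A)\ge G(v)-P(A).
\]
Thus $\inf_{Q\in\mathcal Q}\TV(P,Q)\ge G(v)-P(A)$. Since $\inf_{P\in\Cr}P(A)\le F(v)$ by Lemma \ref{lem:char}, this proves \eqref{eq:goal}.
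\end{proof}

Theorem \ref{thm:main} says that we may discard all of $\M$ except a ball of radius $\rho$ without changing a single region, and hence without affecting the guarantee \eqref{eq:coverage}. No smaller ball will do, wherever it is centered. For nonatomic $\lambda$, even finitely many smaller balls cannot cover an equivalent credal set. The diameter of $\M^\star$ is at most $2\rho$, and so it is within a factor two of the least possible one.

\subsection{Recovering the Data Generating Process}\label{sec:consistency}
In this subsection $\lambda$ is nonatomic, and $\PP$ is a probability with $\lambda$-density $f$. Let
\[
H(v)=\sup\{\PP(A):\lambda(A)\le v\}.
\]
This is the integral over $[0,v]$ of the decreasing rearrangement of $f$. In particular, $H$ is concave and $H(\infty)=1$. The quantity
\[
e(\pi)=\max\Big\{\max_k\,[p_k-\PP(R_k)],\ \sup_{v\ge0}\,[H(v)-F(v)]\Big\}
\]
is small when the CPRs nearly have their nominal coverage, and no set of the same size has much more. Write $d(\Cr,\PP)=\sup_{P\in\Cr}\TV(P,\PP)$.

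\begin{proposition}[When an Equivalent Credal Set Can Converge]\label{prop:conv}
Every credal set $\Cr$ equivalent to $\pi$ satisfies $d(\Cr,\PP)\ge e(\pi)$. Conversely, $d(\M^\star,\PP)\to0$ along every sequence of transducers with $e(\pi)\to0$ and $\sup\pi\to1$.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:char}, $p_k\le\underline P_{\Cr}(R_k)$, and $F(v)\ge\underline P_{\Cr}(A)$ if $\lambda(A)\le v$. This gives the first claim.

For the second, write $e=e(\pi)$. Since $p_k\le H(V_k)+e$ for $k\le\ell$ and $H$ is concave, we have $G\le H+e\le F+2e$ on $[0,V_\ell]$. Also $a_{\ell+1}=\lim_{v\to\infty}[H(v)-F(v)]\le e$. Hence $\rho\le2e$, and it remains to prove that $\TV(P^\star,\PP)\to0$.

Fix $t>0$, and let $k\le\ell$ maximize $p_k-tV_k$. The slopes of $G$ to the left of $V_k$ are at least $t$, so $g\ge t$ almost everywhere on $R_k$. Moreover, $F(v)-tv\le p_k-tV_k+1-a_1$ for all $v$. The set $L=\{f>t\}$ has finite size, and therefore
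\[
\int_L(f-t)\,d\lambda\le F(\lambda(L))-t\lambda(L)+e\le\int_{R_k}(f-t)\,d\lambda+2e+1-a_1 .
\]
It follows that $\int_{L\setminus R_k}(f-t)\,d\lambda\to0$. The integrand is positive on $L$, so $\lambda(L\setminus R_k)\to0$, and in turn $\lambda(g<t<f)\to0$. Finally,
\[
\TV(P^\star,\PP)=\int(f-g)_+\,d\lambda=\int_0^\infty\lambda(g<t<f)\,dt\to0
\]
by dominated convergence, with dominating function $t\mapsto\lambda(f>t)$.
\end{proof}

Thus, when $\sup\pi\to1$, the set $\M^\star$ converges to $\PP$ as soon as any equivalent credal set does. We now show that one nonconformity measure achieves this for all densities. Like that of \citet{lei}, it is based on a density estimate. We add a term that separates nearly tied scores, in order to handle densities with flat parts.

Let $\Y=\mathbb R^d$ with Lebesgue measure, and partition it into the half-open cubic cells of the grid $b\mathbb Z^d$. Let $u(y)$ be the fractional part of the first coordinate of $y/b$, and put
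\begin{equation}\label{eq:hist}
\Psi(\mathbf y^n,y)=-\#\{i\le n: y_i\text{ lies in the cell of }y\}-\kappa\,u(y).
\end{equation}
Here $b$ and $\kappa$ depend on $n$, with $b\to0$, $\kappa\to\infty$ and $\tau:=\kappa/(nb^d)\to0$. For instance, we may take $b=n^{-1/(2d)}$ and $\kappa=n^{1/4}$.

\begin{theorem}[Universal Consistency]\label{thm:universal}
Let $Y_1,Y_2,\dots$ be i.i.d.\ from any absolutely continuous $\PP$ on $\mathbb R^d$. For the nonconformity measure \eqref{eq:hist}, $d(\M^\star,\PP)\to0$ in probability.
\end{theorem}

\begin{proof}
Let $P_n$ be the empirical measure. Let $\hat P$ be the histogram, whose density $\hat f$ equals $P_n(C)/b^d$ on each cell $C$. Since $b\to0$ and $nb^d\to\infty$, we have $\TV(\hat P,\PP)\to0$ in probability for every density \citep[Chapter 3]{devroye}. Next, put
\[
D_n=\sum_C\sup_t\big|(P_n-\PP)(C\cap\{u\le t\})\big| .
\]
Apply the Dvoretzky--Kiefer--Wolfowitz inequality conditionally on $P_n(C)$, and use $\mathbb E|P_n(C)-\PP(C)|\le\sqrt{\PP(C)/n}$. This bounds the expectation of the term indexed by $C$ by an absolute constant times $\sqrt{\PP(C)/n}$. By Cauchy--Schwarz, the cells that meet a fixed ball $S$ contribute $O((nb^d)^{-1/2})$ to $\mathbb ED_n$. The other cells contribute at most $2\PP(S^c)$. Hence $\mathbb ED_n\to0$, and
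\[
\eta:=\frac1{n+1}+\frac1\kappa+D_n+\TV(\hat P,\PP)\to0\quad\text{in probability}.
\]

Write $c(y)=nb^d\hat f(y)+\kappa u(y)$ and $L(t)=\hat P(c\le t)$. Under $\hat P$, the variable $u$ is uniform given the cell. So $L$ is $1/\kappa$-Lipschitz, and $L\circ c$ is uniform on $[0,1]$ under $\hat P$. For a candidate $y$ we have $-T_{n+1}=c(y)$, and $c(Y_i)-1\le-T_i\le c(Y_i)$ for $i\le n$. Thus the fraction of indices $i\le n$ with $T_i\ge T_{n+1}$ lies between $P_n(c\le c(y))$ and $P_n(c\le c(y)+1)$. Each set $\{c\le t\}$ meets each cell in a sublevel set of $u$, and so
\[
\sup_y|\pi(y)-L(c(y))|\le\eta .
\]
It follows that $\sup\pi\ge1-\eta$, and that $\PP(\CPR_\alpha)\ge1-\alpha-2\eta$ for all $\alpha$. The latter gives $p_k-\PP(R_k)\le2\eta$ for all $k$.

To bound $H-F$, take $v$ with $F(v)<1$, a set $A$ with $\lambda(A)\le v$, and $0\le\alpha<1-F(v)$. The set $R=\{L\circ c>\alpha-\eta\}$ contains $\CPR_\alpha$, so $\lambda(R)>v$ and $\lambda(A\setminus R)\le\lambda(R\setminus A)$. If $x\notin R$ and $z\in R$, then $c(x)<c(z)$, whence $\hat f(x)\le\hat f(z)+\tau$. Therefore
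\[
\hat P(A)\le\hat P(R)+\tau v\le1-\alpha+\eta+\tau v .
\]
Letting $\alpha\uparrow1-F(v)$, we obtain $H(v)-F(v)\le2\eta+\tau v$, which is trivial if $F(v)=1$. Use this for $v\le\tau^{-1/2}$, and the monotonicity of $F$ for larger $v$. We get
\[
\sup_v\,[H(v)-F(v)]\le2\eta+\tau^{1/2}+1-H(\tau^{-1/2}).
\]
Hence $e(\pi)\to0$ and $\sup\pi\to1$ in probability, and Proposition \ref{prop:conv} applies.
\end{proof}

\subsection{Rates for Other Nonconformity Measures}\label{sec:rates}
We keep $\lambda$ nonatomic and the data i.i.d., and we write $\rho_n$ for the minimal radius at sample size $n$. We say that $X_n$ has \emph{exact order} $b_n$ if both $X_n/b_n$ and $b_n/X_n$ are bounded in probability.

For a nondecreasing $K:[0,\infty)\to[0,1]$ with least concave majorant $\hat K$, put $\Gamma(K)=\|\hat K-K\|_\infty$. Equivalently, $\Gamma(K)$ is the supremum of the amounts by which a chord of $K$ exceeds $K$, and so $\Gamma$ is $2$-Lipschitz for the supremum norm. We have $G\le\hat F\le G+1-a_1$ on $[0,V_\ell]$, and $\hat F=F=1-a_{\ell+1}$ beyond $V_\ell$. Hence $|\rho-\Gamma(F)|\le\max\{1-a_1,a_{\ell+1}\}$. If $K(0)=0$ and $K(\infty)=1$, then this maximum is at most $\|F-K\|_\infty$, and so
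\begin{equation}\label{eq:stable}
|\rho-\Gamma(K)|\le3\|F-K\|_\infty .
\end{equation}

This links our problem to a theorem of \citet{kw}; see also \citet[Corollary 3.3]{dl}. It states that the empirical distribution function $K_n$ of an i.i.d.\ sample satisfies $\Gamma(K_n)=O_P((\log n/n)^{2/3})$, provided that the density is supported on a compact interval $[0,w]$, on which it is positive and has a continuous, strictly negative derivative. \citet{dt} proved that this rate is exact in a regression model. We need the following variant of these results.

\begin{lemma}[Concavity Gap of an Empirical Distribution Function]\label{lem:kw}
Let $K$ be the distribution function of a law on $(0,w)$, $w\le\infty$, whose density $h$ is positive and continuously differentiable there. Let $K_n$ be the empirical distribution function of an i.i.d.\ sample $W_1,\dots,W_n$ from $K$.
\begin{enumerate}
\item[(a)] If $\inf(-h'/h^2)>0$, then $\Gamma(K_n)$ has exact order $(\log n/n)^{2/3}$.
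\item[(b)] If $K$ is half-normal, then $\Gamma(K_n)$ has exact order $n^{-3/5}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $q$ be a smooth function on $[0,1]$ with $q(0)=0$ and $q'>0$, such that $q\circ K$ is concave. The variables $q(K(W_i))$ have distribution function $K^\circ=q^{-1}$ on $[0,q(1)]$, and their empirical distribution function $K_n^\circ$ satisfies $K_n=K_n^\circ\circ q\circ K$. As $\hat K_n^\circ\circ q\circ K$ is a concave majorant of $K_n$, we get $\Gamma(K_n)\le\Gamma(K_n^\circ)$.

(a) Let $c=\inf(-h'/h^2)$ and $q'(u)=e^{cu}$. Then $q\circ K$ is concave, because $\log(q\circ K)'$ has derivative $ch+h'/h\le0$. The density of $K^\circ$ is $1/(1+cv)$ on $[0,q(1)]$, and the Kiefer--Wolfowitz theorem gives the upper bound.

For the lower bound, put $s=\varepsilon(\log n/n)^{1/3}$, and fill a fixed compact subinterval of $(0,w)$ with disjoint blocks of length $2s$. Let $N_i$ count the observations in block $i$, and $N_i^+$ those in its right half. Below, $c_1,c_2,c_3$ are positive constants that do not depend on $\varepsilon$. By Chernoff's bound, with probability tending to one, $c_1ns\le N_i\le c_2ns$ for all $i$. Given the $N_i$, the $N_i^+$ are independent and binomial, with success probabilities satisfying $|\theta_i-1/2|\le c_3s$. By the Berry--Esseen theorem, whose error here is $O(n^{-1/3})$, each of the events
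\[
N_i^+-N_i\theta_i\ge\sqrt{N_i\theta_i(1-\theta_i)(\log n)/2}
\]
has conditional probability at least $n^{-1/4}/\log n$ for large $n$. The number of blocks is of order $(n/\log n)^{1/3}$, so one of these events occurs with probability tending to one. At the midpoint of that block, the chord of $K_n$ over the block exceeds $K_n$ by
\[
(N_i^+-N_i/2)/n\ge\big(\sqrt{c_1\varepsilon}/4-c_2c_3\varepsilon^2\big)(\log n/n)^{2/3}.
\]
The constant is positive for small $\varepsilon$.

(b) By scaling, let $K$ be standard half-normal. Take $q'(u)=e^{u^2/2}$. Then $\log(q\circ K)'$ has derivative $K(v)h(v)-v\le0$, because $h\le1$. The density $h^\circ=\exp(-(K^\circ)^2/2)$ lies in $[e^{-1/2},1]$, and $-(h^\circ)'(v)=K^\circ(v)h^\circ(v)^2\ge e^{-3/2}v$. Consider three points $0\le v-x<v<v+y=z\le q(1)$, and let $t=x/(x+y)$. Since $K^\circ(v)+e^{-3/2}v^3/6$ is concave,
\begin{equation}\label{eq:drift}
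(1-t)K^\circ(v-x)+tK^\circ(z)-K^\circ(v)\le-c\,xyz,\qquad c=e^{-3/2}/6 .
\end{equation}

By \citet{kmt}, we may assume that $Z=K_n^\circ-K^\circ$ is uniformly within $O_P(\log n/n)$ of $n^{-1/2}[B(K^\circ)-K^\circ B(1)]$, for a Brownian motion $B$ that depends on $n$. The $2/5$-H\"older seminorm of $B$ on $[0,2^i]$ has expectation $O(2^{i/10})$. Summing over $i\ge0$, we see that
\[
\sup_{0\le u<u'}\frac{|B(u')-B(u)|}{(u'-u)^{2/5}(1+u')^{1/5}}<\infty\quad\text{almost surely}.
\]
Put $\sigma=n^{-1/5}$ and apply this to $\sigma^{-1/2}B(\sigma\,\cdot)$. As $K^\circ$ is $1$-Lipschitz, there is $S_n=O_P(1)$, which also absorbs the term in $B(1)$, such that
\[
|Z(u')-Z(u)|\le S_n\sigma^3\Big(\frac{u'-u}\sigma\Big)^{2/5}\Big(1+\frac{u'}\sigma\Big)^{1/5}+O_P\Big(\frac{\log n}n\Big)
\]
uniformly in $0\le u<u'\le q(1)$. By concavity, $ty^{2/5}+(1-t)x^{2/5}\le(2xy/(x+y))^{2/5}\le(xy)^{1/5}$. With $\xi=xyz/\sigma^3$, the bound $xy\le z^2$ gives $(1+z/\sigma)xy/\sigma^2\le1+2\xi$. Together with \eqref{eq:drift}, these estimates yield
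\[
\Gamma(K_n^\circ)\le\sigma^3\sup_{\xi\ge0}\big[S_n(1+2\xi)^{1/5}-c\,\xi\big]+O_P(\log n/n)=O_P(n^{-3/5}).
\]

For the lower bound, the central limit theorem shows that the finite-dimensional distributions of $\sigma^{-3}[K_n(\sigma v)-h(0)\sigma v]$ converge to those of $\sqrt{h(0)}B(v)-h(0)v^3/6$. The limit is almost surely continuous and not concave. So, given $\varepsilon>0$, there are $\gamma>0$ and finitely many rational triples such that, with probability above $1-\varepsilon$, the chord exceeds the limit process by more than $\gamma$ at one of them. Linear terms do not affect this excess. Hence $\liminf_n\Pr[\Gamma(K_n)>\gamma\sigma^3]\ge1-\varepsilon$.
\end{proof}

We apply the lemma to a fixed score, as used in split CP, and to the transductive score that serves as the basic example in \citet{csh}.

\begin{theorem}[Order of the Minimal Radius]\label{thm:rates}\leavevmode
\begin{enumerate}
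\item[(i)] Let $\Psi(\mathbf y^n,y)=s(y)$. Suppose that $W_i=\lambda\{y:s(y)\le s(Y_i)\}$ is finite and has no atoms, and call $K$ its distribution function. Then $\rho_n=\Gamma(K)+O_P(n^{-1/2})$. If $K$ is as in Lemma \ref{lem:kw}(a), then $\rho_n$ has exact order $(\log n/n)^{2/3}$.
\item[(ii)] Let $\Psi(\mathbf y^n,y)=\|y-\operatorname{mean}(\mathbf y^n)\|$ on $\mathbb R^d$ with Lebesgue measure, and let the $Y_i$ be Gaussian, with covariance a positive multiple of the identity. Then $\rho_n$ has exact order $n^{-3/5}$ if $d=1$, and $(\log n/n)^{2/3}$ if $d\ge2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\alpha_k=1-k/(n+1)$, for $1\le k\le n$.

(i) The region $\CPR_{\alpha_k}$ is the sublevel set of $s$ at the $k$th smallest observed score, and its size is the order statistic $W_{(k)}$. Hence $\|F-K_n\|_\infty\le1/(n+1)$. The claims follow from \eqref{eq:stable}, from $\|K_n-K\|_\infty=O_P(n^{-1/2})$, and from Lemma \ref{lem:kw}.

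(ii) Translations and dilations do not change $\rho_n$, so let $\PP$ be standard Gaussian. Write $\bar Y$ for the sample mean, and put $r_i=\|Y_i-\bar Y\|$ and $r=\|y-\bar Y\|$. Then $T_{n+1}=r$, and for $i\le n$,
\[
T_i=n^{-1}\|(n+1)(Y_i-\bar Y)-(y-\bar Y)\| .
\]
So $r\le r_i$ implies $T_i\ge T_{n+1}$, which in turn implies $r\le\beta r_i$, where $\beta=(n+1)/(n-1)$. Thus $\CPR_{\alpha_k}$ lies between the closed balls about $\bar Y$ of radii $r_{(k)}$ and $\beta r_{(k)}$. Writing $B_v(x)$ for the closed ball of volume $v$ about $x$, and $P_n$ for the empirical measure, we get
\begin{equation}\label{eq:balls}
\tfrac n{n+1}P_n(B_{v/\beta^d}(\bar Y))\le F(v)\le\tfrac n{n+1}P_n(B_v(\bar Y)).
\end{equation}

Let $B'$ be either ball in \eqref{eq:balls}, and let $B=B_v(0)$. If $\chi$ is the density of $\|Y_1\|$, then $\chi(r)$ and $r\chi(r)$ are bounded. Also, $x\mapsto\PP(B_v(x))$ is even, and its second derivatives are bounded uniformly in $v$. Therefore, uniformly in $v$,
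\[
\PP(B\triangle B')=O(\|\bar Y\|+n^{-1})=O_P(n^{-1/2}),\qquad
|\PP(B')-\PP(B)|=O(\|\bar Y\|^2+n^{-1})=O_P(n^{-1}).
\]
Differences of two balls form a Vapnik--Chervonenkis class. Uniformly over such a class, $|P_n(A)-\PP(A)|\le O_P(1)\,[\sqrt{\PP(A)\log n/n}+\log n/n]$ \citep[Theorem 5.1]{bbl}. Applying this to $B\setminus B'$ and $B'\setminus B$, we find
\[
\|F-K_n\|_\infty=O_P\big(n^{-3/4}\sqrt{\log n}\big),\qquad K_n(v)=P_n(B_v(0)).
\]
This error is of smaller order than both rates. The function $K_n$ is the empirical distribution function of a sample with density $h(v)\propto e^{-r^2/2}$, where $r$ is the radius of $B_v(0)$. For $d=1$ this density is half-normal. For $d\ge2$, the ratio $-h'/h^2\propto r^{2-d}e^{r^2/2}$ is bounded away from zero. We conclude by \eqref{eq:stable} and Lemma \ref{lem:kw}.
\end{proof}

Part (i) also identifies the imprecision that survives in the limit. It is $\Gamma(K)$, which vanishes exactly when $K$ is concave, that is, when the probability gained per unit of size does not increase as the score threshold is raised.

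\subsection{Discussion}\label{sec:disc}
We can now answer the question on consonance and minimality, with size measured in total variation.

\begin{proposition}[Consonance Prevents Minimality]\label{prop:cons}
Let $\lambda$ be nonatomic. Every consonant credal set equivalent to $\pi$ has diameter at least $1-F(0)$. In the settings of Theorem \ref{thm:universal} and Theorem \ref{thm:rates}(ii), this bound tends to one in probability, while $\diam(\M^\star)$ tends to zero.
\end{proposition}

\begin{proof}
If $\Cr$ is consonant, then $\sup_y\overline P_{\Cr}(\{y\})=1$. If it is equivalent to $\pi$, then $\underline P_{\Cr}(\{y\})\le F(0)$ for all $y$, by Lemma \ref{lem:char}. This gives the bound. In Theorem \ref{thm:universal} we have $F(0)\le e(\pi)+1-a_1\to0$, and in Theorem \ref{thm:rates}(ii) we have $F(0)\le\|F-K_n\|_\infty\to0$. In both cases $\diam(\M^\star)\le2\rho_n\to0$.
\end{proof}

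The effect is already visible on a finite space. \citet[Section 5.2]{csh} consider three labels observed $20$, $30$ and $50$ times, with $\pi=(21/101,\,51/101,\,1)$. They note that $\M$ is displaced towards a vertex of the simplex, and that its lower entropy is zero. Its diameter is $51/101$. Here $V_k=k$ and $(p_1,p_2,p_3)=(50,80,101)/101$. The increments decrease, so $\rho=0$, and $\M^\star$ is the single distribution $(21,30,50)/101$. This is within $0.008$ of the empirical distribution in total variation. The displacement is thus a feature of the consonant representation, and the prediction regions do not require it.

Two limitations should be kept in mind. First, $\M^\star$ keeps the regions and their coverage, but not every property of $\M$. We do not claim for it the eventwise validity of \citet{cella}, nor the formula $\CPR_\alpha=\bigcap\{A:\underline P(A)\ge1-\alpha\}$ used by \citet{caprio}. For consonant $\pi$ and $\Cr\subseteq\M$, that formula forces $\underline P_{\Cr}=\underline\Pi$: if $\underline P_{\Cr}(A)=1-\alpha$, then $A\supseteq\CPR_\alpha$, and so $\underline\Pi(A)\ge1-\alpha$.

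Second, $\M^\star$ may converge to $\PP$ without containing it. Enlarging it to $\M$ does not help, contrary to what is suggested in \citet[Section 4]{csh}. For a fixed score with a continuous law, $\PP\in\M$ holds if and only if $U_{(k)}\ge k/(n+1)$ for all $k\le n$, where the $U_i$ are the probability integral transforms of the scores. \citet{daniels} showed that $\Pr[U_{(k)}\ge\theta k/n\text{ for all }k]=1-\theta$ for $\theta\in[0,1]$. So in this case any equivalent credal set contains $\PP$ with probability at most $1/(n+1)$.

\section{Conclusion}\label{sec:concl}

We characterized the credal sets whose IHDRs are the conformal prediction regions, and constructed one of least total variation radius, with no appeal to consonance. Unlike the consonant credal set, it can converge to the distribution of the data.

Some questions remain. We have located the least possible diameter only within $[\rho,2\rho]$. We have not described the equivalent credal sets that are minimal under inclusion, or those that are smallest for other notions of size, such as volume in the simplex. It would also be useful to know the rates in Theorem \ref{thm:universal} under smoothness assumptions, and to study consistency in the presence of covariates.

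\end{document}
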